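# Exact uniform in bandwidth functional laws for the tail uniform empirical process over arbitrary families of bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal D_{n,h,t}$ be the increment of the uniform empirical process on $[t,t+h]$, rescaled to $[0,1]$. For fixed $t$ and $m$, we determine the almost sure joint limit set of the processes $\mathcal D_{n,u_i,t}/(2u_i\log\log n)^{1/2}$, $1\le i\le m$, when $(u_1,\dots,u_m)$ ranges over an arbitrary nonrandom set $H_n$. We assume only that the bandwidths are at least a positive constant times $\log\log n/n$. The limit set is described by probability measures on the bandwidth vectors whose marginals are all well spread. For bandwidths that tend to zero, have different orders and dominate $\log\log n/n$, we list all the sets that can occur. The case $m=1$ settles an open problem of Varron by a necessary and sufficient condition. It also shows that the constant in his local Bahadur–Kiefer representation is sharp for bandwidths ranging between two powers of $n$.

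## 1. Introduction

Consider independent variables $U_1,U_2,\dots$, uniform on $[0,1]$. Let $F_n$ be the empirical distribution function of the first $n$ of them, and $Q_n$ its left-continuous inverse, with $Q_n(0)=0$. Put $\alpha_n(s)=\sqrt n(F_n(s)-s)$, $\beta_n(s)=\sqrt n(Q_n(s)-s)$ and $L_n=\log\log(n\vee3)$. We fix $t\in[0,1)$ and study, for $0<h\le1-t$ and $s\in[0,1]$,
$$\mathcal D_{n,h,t}(s):=\alpha_n(t+hs)-\alpha_n(t),\qquad \xi_{n,h}:=\frac{\mathcal D_{n,h,t}}{(2hL_n)^{1/2}}.\tag{1.1}$$
The sup norm on $[0,1]$ is written $\|\cdot\|$; for vectors we take the maximum over the coordinates. Let $C_0$ be the space of continuous functions on $[0,1]$ vanishing at $0$. Set $J_0(g)=\int_0^1\dot g^2$ if $g\in C_0$ is absolutely continuous, and $J_0(g)=\infty$ otherwise. The Strassen ball is $\mathcal S=\{J_0\le1\}$.

Mason (1988) proved that $\xi_{n,h_n}$ is almost surely relatively compact with limit set $\mathcal S$ when
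$$h_n\downarrow0,\qquad nh_n\uparrow\infty,\qquad nh_n/L_n\to\infty.\tag{1.2}$$
Other limit sets arise for a fixed bandwidth (Finkelstein, 1971) and for bandwidths proportional to $L_n/n$ (Deheuvels and Mason, 1990). Below the order $L_n/n$, the normalisation (1.1) is no longer the right one (Kiefer, 1972).

Varron (2012) took two sequences $\mathfrak h_n<h_n/2$ satisfying (1.2) and asked whether, almost surely,
$$\lim_{n\to\infty}\ \sup_{\mathfrak h_n\le h\le h_n}\ \inf_{g\in\mathcal S}\|\xi_{n,h}-g\|=0.\tag{1.3}$$
His main theorem is (1.3) with $\sqrt2\,\mathcal S$ in place of $\mathcal S$. He obtained (1.3) itself when $\log(h_n/\mathfrak h_n)=(\log n)^{o(1)}$, and left the general case open. His second theorem concerns $m$ monotone bandwidth sequences of different orders, whose joint limit set is $\{\sum_iJ_0(g_i)\le1\}$; see also Deheuvels, Einmahl and Mason (2000).

Several scalar results are close to this question. Csáki (1977) found the law of the iterated logarithm for the supremum of $|\alpha_n(s)|/\sqrt{s(1-s)}$ over $[\mathfrak h_n,1-\mathfrak h_n]$. His constant already grows by a factor of up to $\sqrt2$ with the width of the range, and we claim no novelty for that phenomenon. Weber (1990) described laws of the iterated logarithm along subsequences by counting occupied geometric blocks. Dony and Einmahl (2009) obtained uniform in bandwidth rates for kernel estimators at a fixed point.

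Both of Varron's theorems are instances of one problem: given any sets $H_n$ of bandwidth vectors, find the limit set of $(\xi_{n,u_1},\dots,\xi_{n,u_m})$, $u\in H_n$. We solve it whenever the bandwidths are at least a positive constant times $L_n/n$. They need not be monotone, tend to zero, or have different orders. For $m=1$ the answer comes from counting dyadic cells. For several bandwidths counting is not enough, and we use spread measures, a notion borrowed from the theory of thresholds (Talagrand, 2010; Frankston, Kahn, Narayanan and Park, 2021).

Section 2 contains the statements. Sections 3, 4 and 5 contain the proofs.

## 2. Main results

Fix $m\ge1$ and $\gamma>0$. A *family* is a sequence $H=(H_n)$ of nonrandom sets, infinitely many of them nonempty, such that
$$\gamma L_n/n\le u_1\le\dots\le u_m\le1-t\qquad\text{for all }u\in H_n.\tag{2.1}$$
We call $(n,u)$ a *pair* if $u\in H_n$, and put $\xi_{n,u}=(\xi_{n,u_1},\dots,\xi_{n,u_m})$. A nonempty compact set $\mathcal L$ is the *limit set* of $H$ if, almost surely,
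$$\lim_{n\to\infty}\sup_{u\in H_n}\inf_{g\in\mathcal L}\|\xi_{n,u}-g\|=0,\qquad \liminf_{n\to\infty}\inf_{u\in H_n}\|\xi_{n,u}-g\|=0\ \text{ for all }g\in\mathcal L.$$
Indices with $H_n=\emptyset$ are ignored. The limit set of a finite union of families is the union of their limit sets, so ordering the coordinates in (2.1) is no restriction.

The *shape* of a pair is $\sigma(n,u)=(\theta_1,\dots,\theta_m,\lambda_1,\dots,\lambda_m)$, where
$$\theta_i=\big(2L_n/(nu_i)\big)^{1/2},\qquad \lambda_i=u_i/u_{i+1},\qquad u_{m+1}:=1.$$
Shapes lie in the compact set $\Sigma=[0,(2/\gamma)^{1/2}]^m\times[0,1]^m$, which we give the maximum distance.

Let $\Phi(v)=(1+v)\log(1+v)-v$ for $v\ge-1$, and $\Phi(v)=\infty$ for $v<-1$. For $\theta>0$ and $0<\lambda\le1$ put
$$J_\theta(g)=\frac2{\theta^2}\int_0^1\Phi(\theta\dot g),\qquad T_\lambda g(s)=\lambda^{-1/2}g(\lambda s),$$
with $J_\theta(g)=\infty$ unless $g\in C_0$ is absolutely continuous. The *energy vector* $e(\sigma,g)$ of $g\in C_0^m$ at $\sigma\in\Sigma$ has coordinates
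$$e_i(\sigma,g)=\begin{cases}J_{\theta_i}(g_i),&\lambda_i=0,\\ 0\text{ if }g_i=T_{\lambda_i}g_{i+1},\ \infty\text{ otherwise},&\lambda_i>0,\ i<m,\\ J_0(g_m)+\lambda_mg_m(1)^2/(1-\lambda_m),&\lambda_m>0,\ i=m.\end{cases}\tag{2.2}$$
Here $0/0=0$, and $a/0=\infty$ for $a>0$.

Define integers $k(n)$ and $j(h)$ by $2^{k(n)}\le n<2^{k(n)+1}$ and $2^{-j(h)-1}<h\le2^{-j(h)}$. For $S\subset\{1,\dots,m\}$, the *$S$-cell* of a pair is
$$c_S(n,u)=\big(k(n),(j(u_i))_{i\in S}\big).$$
The letter $N$ always denotes a power of two. A pair belongs to *generation* $N$ if $N\le k(n)<2N$; then $L_n=\log N+O(1)$. We write $x(S)=\sum_{i\in S}x_i$.

**Definition 2.1.** A point $(\sigma,x)\in\Sigma\times[0,\infty)^m$ is *admissible* if the following holds for every $\epsilon>0$. For infinitely many $N$, there is a finitely supported probability $\mu$ on the pairs of generation $N$ with shape within $\epsilon$ of $\sigma$, such that
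$$\mu(c_S=\nu)\le N^{\epsilon-x(S)}\qquad\text{for all }S\ne\emptyset\text{ and all }\nu.\tag{2.3}$$

Lowering coordinates of $x$ preserves admissibility. For large $n$ we have $0\le j(u_i)\le k(n)$, so generation $N$ has at most $N(2N)^{|S|}$ distinct $S$-cells. Admissibility therefore implies
$$x(S)\le1+|S|.\tag{2.4}$$

**Theorem 1.** *Every family satisfying (2.1) has the limit set*
$$\mathcal L(H)=\{g\in C_0^m:\ (\sigma,e(\sigma,g))\text{ is admissible for some }\sigma\in\Sigma\}.$$

Theorem 1 and its two corollaries below are proved in §3. The description simplifies when all shapes tend to zero, that is, when
$$nu_1/L_n\to\infty,\quad u_i/u_{i+1}\to0\ \ (i<m),\quad u_m\to0,\quad\text{uniformly in }u\in H_n.\tag{2.5}$$
In that case, with $\mathcal E(H)=\{x:(0,x)\text{ is admissible}\}$,
$$\mathcal L(H)=\{g:\ (J_0(g_1),\dots,J_0(g_m))\in\mathcal E(H)\}.\tag{2.6}$$

**Corollary 1.** *Let $m=1$.*

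*(i) Assume (2.5), and let $M_N$ be the number of distinct $\{1\}$-cells in generation $N$. Then*
$$\mathcal L(H)=\sqrt\kappa\,\mathcal S,\qquad\kappa:=\limsup_{N\to\infty}\frac{\log M_N}{\log N}\in[0,2].$$

*(ii) Let $H_n=[\mathfrak h_n,h_n]$, where $\mathfrak h_n<h_n/2$ and both sequences satisfy (1.2). Then*
$$\kappa=\inf\Big\{a:\ \sum_{n\ge2}\frac{\log(h_n/\mathfrak h_n)}{n(\log n)^a}<\infty\Big\}\in[1,2].\tag{2.7}$$
*In particular, (1.3) holds if and only if this series converges for every $a>1$.*

*(iii) For the whole range $H_n=[\gamma L_n/n,1-t]$,*
$$\mathcal L(H)=\sqrt2\,\mathcal S\ \cup\bigcup_{0<\theta\le(2/\gamma)^{1/2}}\{J_\theta\le1\}.$$

**Remark.** In (ii), if $\log(h_n/\mathfrak h_n)=(\log n)^{c+o(1)}$ then $\kappa=1+c$. So for $H_n=[n^{-a},n^{-b}]$ with $0<b<a<1$, every point of $\sqrt2\,\mathcal S$ is a limit point and (1.3) fails.

Varron's sufficient condition for (1.3) is not necessary. Take $h_n=n^{-1/2}$ and $\mathfrak h_n=h_ne^{-\varphi(\log n)}$, with $\varphi(x)=1+\frac14\sum_{i\ge1}(2^i-|x-4^i|)_+$. Then (1.2) holds, and $\kappa=1$ because $\int_0^X\varphi=O(X)$. Yet $\log(h_n/\mathfrak h_n)$ is infinitely often of order $(\log n)^{1/2}$.

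**Corollary 2.** *Let $\Lambda$ be a nonempty compact convex subset of $\{a:1>a_1>\dots>a_m>0\}$, and let $\Lambda_S$ be its projection on the coordinates in $S$. If $H_n=\{(n^{-a_1},\dots,n^{-a_m}):a\in\Lambda\}$ for large $n$, then*
$$\mathcal L(H)=\Big\{g:\ \sum_{i\in S}J_0(g_i)\le1+\dim\Lambda_S\ \text{ for all }S\ne\emptyset\Big\}.$$

**Remark.** The joint law carries information that the case $m=1$ does not. For example, if $0<b<a<1$, then almost surely
$$\limsup_{n\to\infty}\ \sup_{n^{-a}\le h\le h'\le n^{-b}}|\xi_{n,h}(1)-\xi_{n,h'}(1)|=\sqrt6,$$
whereas the ball $\sqrt2\,\mathcal S$ only gives the bound $\sqrt8$. Indeed, by (2.4), a limit point with $\lambda_1=0$ has $|g_1(1)-g_2(1)|^2\le2(e_1+e_2)\le6$. One with $\lambda_1>0$ has $|g_1(1)-g_2(1)|^2\le2J_0(g_2)\le4$, by the Cauchy–Schwarz inequality. Corollary 2, applied to a rectangle, shows that $g_1(s)=-g_2(s)=\sqrt{3/2}\,s$ is a limit point.

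**Remark.** Cell counts cannot replace the measures in (2.3). With $m=3$, compare two sets of exponents: a segment on which no coordinate is constant, and a union of three segments parallel to the three axes. Both give an order of $N^2$ distinct $S$-cells for every $S\neq\emptyset$. By Corollary 2, the energy vector $(2/3,2/3,2/3)$ is attained for the first and not for the second.

We now describe all the sets (2.6). For $\tau\in[0,1]$ and $y\in[0,1]^m$, let
$$D(\tau,y)=\{x\in[0,\infty)^m:\ x(S)\le\tau+y(S)\text{ for all }S\neq\emptyset\}.$$

**Theorem 2.** *A set $\mathcal E$ equals $\mathcal E(H)$ for some family satisfying (2.5) if and only if $\mathcal E=\bigcup_{(\tau,y)\in K}D(\tau,y)$ for some nonempty compact $K\subset[0,1]^{m+1}$.*

The proof is in §4.

**The constant in the local Bahadur–Kiefer representation**

Let $t=0$ and put
$$a_n(h)=(hL_n/n)^{1/2},\qquad r_n(h)=\big(a_n(h)(2L_n+\log(nh))\big)^{1/2},\qquad R_n(h)=\sup_{0\le s\le h}|\alpha_n(s)+\beta_n(s)|.$$
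Einmahl and Mason (1988) bounded the upper limit of $R_n/r_n$ by $2^{1/4}$ for one bandwidth sequence. Varron obtained $2^{1/2}$ uniformly over $[\mathfrak h_n,h_n]$, and suspected that this was not optimal.

**Theorem 3.** *Let $m=1$, $t=0$ and $H_n\subset[\mathfrak h_n,h_n]$, where $\mathfrak h_n<h_n/2$ and both sequences satisfy (1.2). With $\kappa$ as in Corollary 1(i), almost surely*
$$\limsup_{n\to\infty}\ \sup_{h\in H_n}\frac{R_n(h)}{r_n(h)}\le(2\kappa)^{1/4}.$$
*Equality holds if $\kappa>1$, or if $\log(n\inf H_n)/L_n\to\infty$.*

The proof is in §5. For $H_n=[n^{-a},n^{-b}]$ with $0<b<a<1$, the constant $2^{1/2}$ is thus exact.

## 3. Proof of Theorem 1

We first prove the law for a Poisson process, where separated bandwidths can be made independent. The return to the empirical process is in §3.3.

### 3.1. Oscillations and large deviations

Replacing $U_i$ by $U_i-t$ modulo $1$, we may assume $t=0$. Let $\Pi$ be a unit rate Poisson process on $(0,\infty)^2$. List its points in $(0,\infty)\times(0,1]$ as $(\Gamma_i,U_i)$, with $\Gamma_1<\Gamma_2<\cdots$. These $U_i$ are independent and uniform, and we take them as our sample. Put $G_n=[\gamma L_n/n,1]$ and
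$$Z(x,s)=\Pi((0,x]\times(0,s])-xs,\qquad \zeta_{n,h}(s)=\frac{Z(n,hs)}{(2nhL_n)^{1/2}},\quad s\in[0,1].$$
For an integer $q\ge1$, define $\zeta^q_{n,h}$ in the same way, after restricting both $\Pi$ and Lebesgue measure to the box
$$B_{n,h}=(2^{-q}n,n]\times(2^{-q}h,h].$$
Processes $\zeta^q_{n,h}$ with disjoint boxes are independent. Finally, let
$$\Omega_k(\delta)=\sup\frac{|Z(2^kx,hs)-Z(2^kx',hs')|}{(2^kh\log k)^{1/2}}.$$
The supremum is over $\frac\gamma42^{-k}\log k\le h\le1$ and $x,x',s,s'\in[0,3]$ with $|x-x'|\le\delta$ and $|s-s'|\le\delta$. For large $k$, this range of $h$ contains $G_n$ whenever $k(n)=k$.

**Lemma 3.1.** *For every $\epsilon>0$ there is $\delta>0$ such that $\mathbb P(\Omega_k(\delta)>\epsilon)=O(k^{-5})$.*

**Proof.** The process $x\mapsto\sup_{s\le b}|Z(x,s)|$ is a submartingale. Apply Doob's maximal inequality in $x$, then his $L^2$ inequality in $s$. For $y,z>0$ this gives
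$$\mathbb P\Big(\sup_{x'\le x,\,s\le b}|Z(x',s)|>y\Big)\le4e^{-zy}\,\mathbb Ee^{z|Z(x,b)|}\le8\exp(-zy+xbz^2e^z).\tag{3.1}$$

At the cost of a factor $\sqrt2$, we may restrict $h$ in $\Omega_k(\delta)$ to powers of $1/2$. For large $k$ there are at most $k+1$ of them. Fix one, and set
$$w=2^kh,\qquad y=\tfrac\epsilon9(w\log k)^{1/2},\qquad A=63/\epsilon,\qquad z=A(w^{-1}\log k)^{1/2}\le2A\gamma^{-1/2}.$$
Cover $[0,3]^2$ by $\lceil3/\delta\rceil$ horizontal strips of width $\delta$, and by as many vertical ones. After rescaling, each strip has area $3\delta w$. Choose $\delta$ with $3\delta A^2e^{2A/\sqrt\gamma}\le1$. By (3.1), outside an event of probability $8k^{-6}$, all rectangular increments in a given strip that are anchored at its lower left corner are at most $y$ in absolute value.

An increment in $\Omega_k(\delta)$ is a signed sum of at most six anchored increments. Since $6\sqrt2<9$, a union bound concludes. $\square$

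**Lemma 3.2.** *(a) Almost surely, uniformly in $h\in G_n$ and $s\in[0,1]$,*
$$\xi_{n,h}(s)=\zeta_{n,h}(s)-h^{1/2}s\,\zeta_{n,1}(1)+o(1).$$

*(b) Almost surely, the $\zeta_{n,h}$, $h\in G_n$, are asymptotically bounded and equicontinuous. Hence every sequence of them with $n\to\infty$ has a subsequence converging uniformly to an element of $C_0$.*

*(c) Given $r>0$, for every large $q$ the following event has probability $1-O(k^{-5})$. Whenever $k(n)=k(n')=k$, $h\in G_n$, $h'\in G_{n'}$, $|\log(n/n')|\le2^{-q}$ and $|\log(h/h')|\le2^{-q}$,*
$$\|\zeta_{n,h}-\zeta_{n',h'}\|\le r,\qquad\|\zeta_{n,h}-\zeta^q_{n,h}\|\le r.\tag{3.2}$$
*In particular, this event holds almost surely for all large $k$.*

**Proof.** We have $\sqrt n\,\alpha_n(s)=Z(\Gamma_n,s)-sZ(\Gamma_n,1)$ and $\Gamma_n/n\to1$. Thus (a) and (b) follow from Lemma 3.1 and the Borel–Cantelli lemma.

For (c), Lemma 3.1 with $\epsilon=1$ bounds all the $\|\zeta_{n,h}\|$ by a fixed constant, with probability $1-O(k^{-5})$. The numerators of $\zeta_{n,h}$ and $\zeta_{n',h'}$ differ by at most $\Omega_k(2^{1-q})(2^kh\log k)^{1/2}$. The ratio of their denominators is $1+O(2^{-q})+o(1)$. Since $Z$ vanishes on the axes, we also have $\|\zeta_{n,h}-\zeta^q_{n,h}\|\le3\Omega_k(2^{1-q})$ for large $k$. Now apply Lemma 3.1 again. $\square$

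We need the classical large and moderate deviation principles for Poisson paths. We apply them only to balls, so no measurability question arises.

**Fact 1** (Borovkov, 1967; Lynch and Sethuraman, 1987; Mogulskii, 1993). *Let $\Pi_1$ be a standard Poisson process on $[0,\infty)$. Suppose that $\ell_n\to\infty$ and $(2\ell_n/w_n)^{1/2}\to\theta\in[0,\infty)$. Then the processes $(2w_n\ell_n)^{-1/2}(\Pi_1(w_ns)-w_ns)$, $s\in[0,1]$, satisfy the large deviation principle for the sup norm, with speed $\ell_n$ and lower semicontinuous rate function $J_\theta$.*

Say that a bound holds *near $\theta$* if, for some $\delta>0$, it holds for all $n\ge1/\delta$ and $h\in G_n$ with $|(2L_n/(nh))^{1/2}-\theta|<\delta$.

**Lemma 3.3.** *Let $f\in C_0$, $\theta\ge0$ and $a\le4$.*

*(i) If $a<J_\theta(f)$, then for every small $r>0$ and every large $q$, we have $\mathbb P(\|\zeta^q_{n,h}-f\|\le3r)\le e^{-aL_n}$ near $\theta$.*

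*(ii) If $a>J_\theta(f)$, then for every $r>0$ and every large $q$, we have $\mathbb P(\|\zeta^q_{n,h}-f\|<r)\ge e^{-aL_n}$ near $\theta$.*

*(iii) For all $r>0$, $\mathbb P(\|\zeta^q_{n,h}\|\ge r)\le1/(2r^2L_n)$.*

**Proof.** For (i), choose $a'>a$ and $r$ such that the infimum of $J_\theta$ on the closed ball of radius $4r$ about $f$ exceeds $a'$. Then $\mathbb P(\|\zeta_{n,h}-f\|\le4r)\le e^{-a'L_n}$ near $\theta$, since otherwise some sequence would contradict Fact 1.

For (ii), the same argument gives $\mathbb P(\|\zeta_{n,h}-f\|<r/2)\ge e^{-a'L_n}$ near $\theta$, for $J_\theta(f)<a'<a$.

In both cases, Lemma 3.2(c) lets us pass to $\zeta^q_{n,h}$ with an error $O(e^{-5L_n})$. Part (iii) is Doob's inequality. $\square$

### 3.2. The limit law for the Poisson process

The next lemma says that if no spread measure exists, then there is a small cover. It is an elementary form of the duality between spread measures and covers used by Talagrand (2010).

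**Lemma 3.4.** *Let $(c_S)$ be finitely many maps on a set $\mathcal P$, and let $p_S>0$. At least one of the following holds.*

*(A) There is a finitely supported probability $\mu$ on $\mathcal P$ with $\mu(c_S=\nu)\le2p_S$ for all $S$ and $\nu$.*

*(B) There are sets $A_S$ with $|A_S|\le1/p_S$ such that every $\pi\in\mathcal P$ has $c_S(\pi)\in A_S$ for some $S$.*

**Proof.** Fix an integer $M\ge\max_S1/p_S$. Select elements of $\mathcal P$ one at a time, allowing repetitions. Call a value $\nu$ of $c_S$ saturated once at least $Mp_S$ selected elements have $c_S=\nu$. At each step, select an element none of whose values is saturated.

If $M$ selections can be made, each value of $c_S$ occurs fewer than $Mp_S+1\le2Mp_S$ times. The empirical measure of the selected elements then satisfies (A). Otherwise, at some earlier step every element has a saturated value. The sets of saturated values then satisfy (B). $\square$

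In the rest of this subsection we append the coordinate $u_{m+1}=1$ to every pair, and write $\zeta_{n,u}=(\zeta_{n,u_i})_{i\le m+1}$. Definition 2.1 and (2.4) extend to $x\in[0,\infty)^{m+1}$, with $S\subset\{1,\dots,m+1\}$. For $\sigma\in\Sigma$ put
$$\theta_{m+1}=\lambda_{m+1}=0,\qquad I=\{i\le m+1:\lambda_i=0\}.$$
Let $f\in C_0^{m+1}$. For $i\in I$, set $\hat e_i(\sigma,f)=J_{\theta_i}(f_i)$. For $i\notin I$, set $\hat e_i(\sigma,f)=0$ if $f_i=T_{\lambda_i}f_{i+1}$, and $\hat e_i(\sigma,f)=\infty$ otherwise.

We shall use two observations. First,
$$\zeta_{n,u_i}=T_{u_i/u_{i+1}}\zeta_{n,u_{i+1}},\tag{3.3}$$
and $(\lambda,g)\mapsto T_\lambda g$ is continuous at every point with $\lambda>0$ and $g\in C_0$. Second, if $\sigma(n,u)$ is within $2^{-q}$ of $\sigma$, then the boxes $B_{n,u_i}$, $i\in I$, are disjoint.

**Proposition 3.1.** *Almost surely, the set of cluster points of $(\sigma(n,u),\zeta_{n,u})$, as $n\to\infty$ with $u\in H_n$, is*
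$$\widehat{\mathcal L}=\{(\sigma,f)\in\Sigma\times C_0^{m+1}:\ (\sigma,\hat e(\sigma,f))\text{ is admissible}\}.$$

**Proof.** *Step 1: each $(\sigma,f)\in(\Sigma\times C_0^{m+1})\setminus\widehat{\mathcal L}$ has a nonrandom neighbourhood that is almost surely avoided for all large $n$.*

If $\hat e_i=\infty$ for some $i\notin I$, this follows from (3.3). Otherwise put $x_i=\min(\hat e_i,3)$, so that $x_i=0$ outside $I$. Either $x=\hat e$ or some $x_i=3$. By (2.4), $(\sigma,x)$ is not admissible in either case.

Hence there is $\epsilon>0$ such that, for all large $N$, no measure as in Definition 2.1 exists. Apply Lemma 3.4 to the pairs of generation $N$ with shape within $\epsilon$ of $\sigma$, taking $p_S=\frac12N^{\epsilon-x(S)}$ for $S\neq\emptyset$. Alternative (A) fails. So each of these pairs has, for some $S$, its $S$-cell in a set $A_S$ with
$$|A_S|\le2N^{x(S)-\epsilon}.\tag{3.4}$$

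Apply Lemma 3.3(i) to each $f_i$, $i\in I$, with $a=x_i-\epsilon/(2m+2)$. Choose a common $r$, then a common $q$ for which Lemma 3.2(c) also holds. Finally choose $\delta<\min(\epsilon,2^{-q})$ small enough for all these bounds. Call a pair *close* if its shape is within $\delta$ of $\sigma$.

For each $S$ and $\nu\in A_S$, select at most $2^{q(m+2)}$ representatives among the close pairs with $c_S=\nu$. By subdividing the cell, we can do this so that each such pair $(n,u)$ has a representative $(n',u')$ with
$$|\log(n/n')|\le2^{-q},\qquad|\log(u_i/u_i')|\le2^{-q}\quad(i\in S).$$
By independence, each representative satisfies
$$\mathbb P\big(\|\zeta^q_{n',u'_i}-f_i\|\le3r\text{ for all }i\in S\cap I\big)=O\big(N^{-x(S)+\epsilon/2}\big).$$
By (3.4), the union of these events in generation $N$ has probability $O(N^{-\epsilon/2})$. This is summable over powers of two. By the Borel–Cantelli lemma and (3.2), almost surely no close pair with $n$ large has $\|\zeta_{n,u}-f\|<r$.

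*Step 2: each $(\sigma,f)\in\widehat{\mathcal L}$ is almost surely a cluster point.*

Put $x=\hat e(\sigma,f)$ and fix $r>0$. For a pair $\pi=(n,u)$, let
$$E_{\pi,i}=\{\|\zeta^q_{n,u_i}-f_i\|<r\},\qquad E_\pi=\bigcap_{i\in I}E_{\pi,i}.$$
If $x_i>0$, convexity gives $J_{\theta_i}(bf_i)\le bx_i<x_i$ for $0<b<1$. Take $b$ so close to $1$ that $\|bf_i-f_i\|<r/2$, and apply Lemma 3.3(ii) to $bf_i$ with radius $r/2$. If $i\in I$ and $x_i=0$, then $f_i=0$ and Lemma 3.3(iii) applies.

We can thus choose, in this order, $\eta>0$, a large $q$ for which Lemma 3.2(c) also holds, and $0<\epsilon<\min(\eta/2,2^{-q},r)$, with the following property. Let $p_i$ be the infimum of $\mathbb P(E_{\pi,i})$ over the pairs of generation $N$ with shape within $\epsilon$ of $\sigma$. Then, for $i\in I$ and $N\to\infty$,
$$p_i\ge N^{\eta-x_i}\ \text{ if }x_i>0,\qquad p_i\to1\ \text{ if }x_i=0.\tag{3.5}$$

Take $N$ and $\mu$ as in Definition 2.1 for this $\epsilon$, and set
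$$W=\sum_\pi\mu(\pi)\frac{\mathbf 1_{E_\pi}}{\mathbb P(E_\pi)},\qquad\text{so that }\mathbb EW=1.$$
For $\pi=(n,u)$ and $\pi'=(n',u')$, let $S(\pi,\pi')$ be the set of $i\in I$ for which $B_{n',u'_i}$ meets $\bigcup_{l\in I}B_{n,u_l}$. The event $E_\pi$ and the events $E_{\pi',i}$, $i\in I\setminus S(\pi,\pi')$, are independent. Therefore
$$\frac{\mathbb P(E_\pi\cap E_{\pi'})}{\mathbb P(E_\pi)\mathbb P(E_{\pi'})}\le\prod_{i\in S(\pi,\pi')}p_i^{-1}.$$
Two boxes $B_{n,h}$ and $B_{n',h'}$ meet only if $|k(n)-k(n')|\le q$ and $|j(h)-j(h')|\le q$. So, given $\pi$ and $S\neq\emptyset$, the condition $S(\pi,\pi')=S$ leaves at most $C=C(m,q)$ values for $c_S(\pi')$. By (2.3),
$$\operatorname{Var}W\le\sum_{\emptyset\ne S\subset I}\min\big(1,CN^{\epsilon-x(S)}\big)\Big(\prod_{i\in S}p_i^{-1}-1\Big).$$
By (3.5), a term with $x(S)>0$ is $O(N^{-\eta/2})$, and a term with $x(S)=0$ tends to zero. Hence $\mathbb P(W>0)\to1$ along the infinitely many $N$ supplied by Definition 2.1. By Fatou's lemma, almost surely $W>0$ for infinitely many $N$.

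In view of (3.2), there are then pairs with arbitrarily large $n$, with shape within $r$ of $\sigma$, and with $\|\zeta_{n,u_i}-f_i\|<2r$ for all $i\in I$. Let $r\to0$ along a sequence. We obtain pairs whose shapes converge to $\sigma$ and whose coordinates in $I$ converge to those of $f$. The other coordinates converge by (3.3) and downward induction on $i$.

*Step 3.* By Lemma 3.2(b), all cluster points lie in the separable metric space $\Sigma\times C_0^{m+1}$. Countably many of the neighbourhoods from Step 1 cover the complement of $\widehat{\mathcal L}$ in this space. So the cluster set is almost surely contained in $\widehat{\mathcal L}$. It is closed, and by Step 2 it almost surely contains a countable dense subset of $\widehat{\mathcal L}$. $\square$

### 3.3. Proof of Theorem 1

By Lemma 3.2(a) and (b), the $\xi_{n,u}$ are almost surely relatively compact as $n\to\infty$. Their cluster set is therefore nonempty and compact, and it suffices to identify it.

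For $\sigma\in\Sigma$ put $v_i=\lambda_i\cdots\lambda_m$. This is the limit of $u_i$ when $\sigma(n,u)\to\sigma$. By Lemma 3.2 and Proposition 3.1, the cluster points of $(\sigma(n,u),\xi_{n,u})$ are the points $(\sigma,g)$ such that
$$g_i(s)=f_i(s)-v_i^{1/2}s\,f_{m+1}(1)\quad(i\le m)\qquad\text{for some }(\sigma,f)\in\widehat{\mathcal L}.\tag{3.6}$$
We check that (3.6) is equivalent to the admissibility of $(\sigma,e(\sigma,g))$.

Suppose that $\lambda_m=0$. Then $g_i=f_i$ for $i\le m$, and $\hat e(\sigma,f)=(e(\sigma,g),J_0(f_{m+1}))$. The best choice is $f_{m+1}=0$. Appending a zero coordinate does not affect admissibility, which proves the claim.

Suppose that $\lambda_m>0$, and let $p$ be the least index with $v_p>0$. For $i<p$ we have $g_i=f_i$ and $\hat e_i=e_i$. For $p\le i\le m$, finiteness of $\hat e$ forces $f_i=T_{v_i}f_{m+1}$. This means that
$$g_i=T_{v_i}b,\qquad\text{where }b(s)=f_{m+1}(s)-sf_{m+1}(1).$$
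In particular $g_i=T_{\lambda_i}g_{i+1}$ for $p\le i<m$. Given $g_m$, the quantity $J_0(f_{m+1})=J_0(b)+f_{m+1}(1)^2$ is smallest when $f_{m+1}=b$ and $b$ is linear on $[\lambda_m,1]$. Its minimum is the value $e_m(\sigma,g)$ in (2.2).

Finally, $j(u_{m+1})=0$, and $j(u_m)$ takes boundedly many values on pairs with shape near $\sigma$. So $(x_1,\dots,x_{m-1},0,x_m)$ is admissible at $\sigma$ if and only if $(x_1,\dots,x_m)$ is. $\square$

### 3.4. Proofs of the corollaries

If a set of pairs has $M_S$ distinct $S$-cells, every probability on it gives mass at least $1/M_S$ to one of them. So a probability that gives mass $O(1/M_S)$ to every $S$-cell, for all $S$ at once, is optimal in (2.3) up to a constant. For $m=1$, the uniform law on one representative per cell has this property.

**Proof of Corollary 1.** Part (i) follows at once.

For (ii), $\log h_n$ and $\log\mathfrak h_n$ each decrease by at most $\log2$ on a block $\{n:k(n)=k\}$, while $\log(h_n/\mathfrak h_n)>\log2$. The number of cells in this block is thus of the order of $\sum_{k(n)=k}n^{-1}\log(h_n/\mathfrak h_n)$. So the series in (2.7) converges if and only if $\sum_NM_NN^{-a}$ does. The latter converges for $a>\kappa$ and diverges for $a<\kappa$. Also $M_N\ge N$ for large $N$, so $\kappa\ge1$.

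For (iii), $\theta_1^2\lambda_1=2L_n/n\to0$. The limiting shapes are therefore $(\theta,0)$ with $\theta\le(2/\gamma)^{1/2}$, and $(0,\lambda)$ with $\lambda\le1-t$. The pairs with shape in a small neighbourhood of $(0,0)$ occupy an order of $N^2$ cells. For any other limiting shape the order is $N$. The shapes $(0,\lambda)$ with $\lambda>0$ contribute only subsets of $\mathcal S$. $\square$

**Proof of Corollary 2.** Condition (2.5) holds. Put $d_S=\dim\Lambda_S$. If $k(n)=k$, then $j(n^{-a_i})$ equals $\lfloor ka_i\rfloor$ or $\lfloor ka_i\rfloor+1$. So generation $N$ has $O(N^{1+d_S})$ distinct $S$-cells.

Now take $n=2^k$ with $k$ uniform on $\{N,\dots,2N-1\}$. Independently, take $a$ uniform on $\Lambda$, with respect to Lebesgue measure on its affine hull. The projection of $a$ has a bounded density on the affine hull of $\Lambda_S$. Each $S$-cell therefore has probability $O(N^{-1-d_S})$. Moving each pair to a representative of its $\{1,\dots,m\}$-cell makes the support finite. $\square$

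## 4. Proof of Theorem 2

*Sufficiency.* Choose a sequence $(\tau_N,y_N)$ in $K$ whose cluster set is $K$. For large $N$, let generation $N$ consist of the pairs $n=2^k$, $u_i=2^{-j_i}$, where

- $k$ takes $\lceil N^{\tau_N}\rceil$ values in $[N,2N)$;
- $j_i$ ranges over $\lceil N^{y_{N,i}}/(4m)\rceil$ consecutive integers starting at $\lceil(m+1-i)N/(m+1)\rceil$.

Each of $k-j_1$, $j_i-j_{i+1}$ and $j_m$ is at least $N/(4m)-2$, so (2.5) holds. Under the uniform law on these pairs, $c_S$ is uniform on an order of $N^{\tau_N+y_N(S)}$ values. By the observation opening §3.4, $x\in\mathcal E(H)$ if and only if, along some subsequence, $x(S)\le\tau_N+y_N(S)+o(1)$ for all $S\ne\emptyset$. Hence $\mathcal E(H)=\bigcup_KD(\tau,y)$.

*Necessity.* By Definition 2.1, $\mathcal E(H)$ is closed and contains $0$. The set $D(\tau,y)$ depends continuously on $(\tau,y)$ in the Hausdorff distance. So
$$K=\{(\tau,y)\in[0,1]^{m+1}:D(\tau,y)\subset\mathcal E(H)\}$$
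is compact. It remains to place each $x\in\mathcal E(H)$ in some $D(\tau,y)$ with $(\tau,y)\in K$.

Along a sequence of generations, there are measures $\mu$ with $\mu(c_S=\nu)\le N^{-x(S)+o(1)}$. We first make their marginals nearly uniform by dyadic pigeonholing; compare Alon et al. (2007). For every $S$, including $S=\emptyset$, put $w_S(\pi)=\mu(c_S=c_S(\pi))$. Since $c_S$ takes at most $(2N)^{m+1}$ values, the pairs for which some $w_S<N^{-m-2}$ have total mass $O(1/N)$.

Sort the remaining pairs according to the dyadic intervals $(b_S/2,b_S]$ that contain the numbers $w_S$. There are $O((\log N)^{2^m})$ classes, so one of them has mass $N^{-o(1)}$. Let $\mu'$ be $\mu$ conditioned on that class. Under $\mu'$, the variable $c_S$ takes at most $2/b_S$ values, each with probability at most $b_SN^{o(1)}$. Its Shannon entropy is therefore $\log(1/b_S)+o(\log N)$.

Pass to a subsequence along which $\log(1/b_S)/\log N\to\psi(S)$ for every $S$. Then $x(S)\le\psi(S)$, and the measures $\mu'$ show that
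$$\{x'\ge0:\ x'(S)\le\psi(S)\text{ for all }S\ne\emptyset\}\subset\mathcal E(H).\tag{4.1}$$
Put $\tau=\psi(\emptyset)\in[0,1]$ and $\rho=\psi-\tau$. Then $\rho(S)$ is the limit of the conditional entropy of $(j(u_i))_{i\in S}$ given $k(n)$, divided by $\log N$. So $\rho$ is nonnegative and submodular, with $\rho(\emptyset)=0$ and $\rho(\{i\})\le1$.

We finish with a standard polymatroid argument (Edmonds, 1970). Let $y$ maximise $\sum_iy_i$ subject to $0\le y\le x$ and $y(S)\le\rho(S)$ for all $S$. Call $S$ tight if $y(S)=\rho(S)$. By submodularity, a union of tight sets is tight, so there is a largest tight set $S^*$. By maximality, $y_i=x_i$ outside $S^*$. Hence
$$\sum_i(x_i-y_i)=x(S^*)-\rho(S^*)\le\tau,$$
and so $x\in D(\tau,y)$. Moreover $y\in[0,1]^m$, and $D(\tau,y)\subset\mathcal E(H)$ by (4.1). $\square$

## 5. Proof of Theorem 3

Write $\omega_n(a,b)=\sup\{|\alpha_n(s+s')-\alpha_n(s)|:0\le s\le b,\ 0\le s'\le a\}$.

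**Fact 2** (Varron, 2012, Lemma 5.3). *Let $\mathfrak h_n<h_n/2$, with both sequences satisfying (1.2), and let $\eta>0$. Then, almost surely,*
$$\limsup_{n\to\infty}\ \sup_{\mathfrak h_n\le h\le h_n}\frac{\omega_n(\eta a_n(h),h)}{r_n(h)}\le\eta^{1/2}.$$

The first lemma is the usual reduction to oscillations of $\alpha_n$, as in Einmahl and Mason (1988).

**Lemma 5.1.** *Almost surely, uniformly in $h\in[\mathfrak h_n,h_n]$ and $s\in[0,1]$,*
$$Q_n(hs)-hs=-a_n(h)\big(\sqrt2\,\xi_{n,h}(s)+o(1)\big),\tag{5.1}$$
$$R_n(h)=\sup_{0\le v\le h}|\alpha_n(Q_n(v))-\alpha_n(v)|+o(r_n(h)).\tag{5.2}$$

**Proof.** Since $|F_n(Q_n(v))-v|\le1/n$, we have
$$|\beta_n(v)+\alpha_n(Q_n(v))|\le n^{-1/2}.\tag{5.3}$$
As $n^{-1/2}=o(r_n(h))$, this gives (5.2).

By Lemma 3.2, the $\xi_{n,2h}$ are asymptotically bounded and equicontinuous. Since $a_n(h)=o(h)$, we get $F_n(2h)\ge h$ for large $n$, so $Q_n(h)\le2h$. Then (5.3) gives $\sup_{v\le h}|Q_n(v)-v|=O(a_n(h))=o(h)$. By equicontinuity, $\alpha_n(Q_n(v))-\alpha_n(v)=o((hL_n)^{1/2})$ uniformly in $v\le h$. Using (5.3) once more proves (5.1). $\square$

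**Lemma 5.2.** *Let $y>0$ and $0<\epsilon<1$, and suppose that $\log(nh_n^\circ)/L_n\to\infty$. Almost surely, for all large $n$ and all $v\in n^{-1}\mathbb Z\cap[h_n^\circ/2,h_n]$, there is an interval $[s,s+ya_n(v)]\subset[(1-\epsilon)v,v]$ with*
$$\alpha_n(s+ya_n(v))-\alpha_n(s)>(1-\epsilon)y^{1/2}r_n(v).$$

**Proof.** Put $w=nv$, $b=ya_n(v)$ and $z=(1-\epsilon)(2L_n+\log w)^{1/2}$. Uniformly in $v$, we have $b\to0$, $nb=w^{1/2+o(1)}$ and $z^2\sim(1-\epsilon)^2\log w$.

The interval $[(1-\epsilon)v,v]$ contains $w^{1/2+o(1)}$ disjoint intervals of length $b$. One of them has the required property if it contains more than $nb+z\sqrt{nb}$ sample points. Since $z\to\infty$ and $z^6=o(nb)$, the moderate deviation estimate for the binomial law shows that this has probability
$$e^{-(1+o(1))z^2/2}=w^{-(1-\epsilon)^2/2+o(1)}.$$
Multinomial counts $X_i$ satisfy $\mathbb P(X_i\le x_i\text{ for all }i)\le\prod_i\mathbb P(X_i\le x_i)$ (Mallows, 1968). So, for large $n$, all the intervals fail with probability at most $\exp(-w^{\epsilon/2})\le n^{-3}$. There are at most $n$ values of $v$, and the Borel–Cantelli lemma concludes. $\square$

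We can now prove Theorem 3. Put $y=(2\kappa)^{1/2}$ and take $\eta>y$. By Corollary 1(i) and (5.1), for large $n$ and all $h\in H_n$ we have $\sup_{v\le h}|Q_n(v)-v|\le\eta a_n(h)$. Then (5.2) and Fact 2 bound the upper limit by $\eta^{1/2}$. Letting $\eta\downarrow y$ gives the inequality.

For equality we may assume $\kappa>0$. We may also assume that $H_n\subset[h_n^\circ,h_n]$, with $h_n^\circ$ as in Lemma 5.2. This is the hypothesis in the second case. If $\kappa>1$, discard the bandwidths below $h_n^\circ=e^{L_n^2}/n$. They occupy $O(N(\log N)^2)$ cells in generation $N$, so $\kappa$ is unchanged.

By Corollary 1(i), there are almost surely a subsequence of integers $n$, and bandwidths $h=h(n)\in H_n$, along which $\xi_{n,h}(s)\to-\sqrt\kappa\,s$ uniformly. Put $v=\lfloor nh\rfloor/n$, so that $v/h\to1$. Let $s$ be the point given by Lemma 5.2. By (5.1), for large $n$,
$$|Q_n(s)-s-ya_n(v)|\le2\epsilon y\,a_n(h).$$
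Both $s$ and $s+ya_n(v)$ are at most $h$. So (5.2) gives
$$R_n(h)\ge(1-\epsilon)y^{1/2}r_n(v)-\omega_n(2\epsilon y\,a_n(h),h)-o(r_n(h)).$$
Since $r_n(v)/r_n(h)\to1$, Fact 2 shows that the upper limit is at least $(1-\epsilon)y^{1/2}-(2\epsilon y)^{1/2}$. Let $\epsilon\to0$ along a sequence. $\square$
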